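# THE ARC FLOW HIERARCHY NEEDS ABOUT √n LEVELS FOR THE RANDOM ASYMMETRIC TRAVELLING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The arc flow formulations of Claus treat sets of $k$ arcs as commodities. Up to a shift of one level they form the Sherali–Adams hierarchy over the subtour elimination relaxation. We determine how many levels a typical instance requires. Let the costs of an asymmetric $n$-city problem be independent, and either all exponential or all uniform on $[0,1]$. With probability tending to 1, the first level whose value equals the optimal tour length lies between $\sqrt n/\log^C n$ and $\sqrt n\log^C n$, for an absolute constant $C$.

## 1. INTRODUCTION

Claus[6] proposed to strengthen the flow formulations of the travelling salesman problem step by step, taking as commodities first arcs, then pairs of arcs, and so on. The construction anticipates that of Sherali and Adams[15]. His paper ends by asking how many steps are needed. He doubted that a constant number suffices in the worst case. From computations, however, he expected large problems to tend towards integral optima, so that pairs or triples of arcs would usually be enough.

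We answer the typical-case question in the standard random model. The number of steps is $\sqrt n$, up to logarithmic factors. In particular, the probability that any fixed level is exact tends to zero.

Earlier results on this model pointed the other way. The assignment bound is already within $O(\log^2 n/n)$ of the optimum (Karp[13], Frieze and Sorkin[10]). Recent preprints give exact algorithms in quasi-polynomial time (Bell and Frieze[3]) and in polynomial expected time ([19]). The known lift-and-project lower bounds use specially built instances (Cook and Dash[7], Watson[18], Cheriyan et al.[5]). We know of none for independent costs, even at level zero.

The square root is a ratio of two scales. Some assignment with a few long cycles is cheaper than the best tour by about $n^{-3/2}$. It can be made feasible at level $k$, by mixing in a small amount of nearby tours, at a price of about $k/n^2$.

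Several tools are borrowed:

- Conditioning on an optimal basis is from Dyer, Frieze and McDiarmid[9]. The law of a basis given its potentials is also used by Bell and Frieze[3] and Mordant[14].
- Our basis is the linkage tree of Sturmfels and Zelevinsky[17].
- Random naming of columns is from Karp[13], and the threshold argument for near ties is from Beier and Vöcking[2].
- Hook characters are used as in Stanley[16].

The scaling of near-optimal matchings was studied non-rigorously by Houdayer and Martin[11] and by Aldous and Percus[1]. All the estimates on random assignments that we need are proved below.

## 2. THE PROBLEM AND FORMULATION

There are $n$ cities and arc costs $c_{ij}$. Let OPT be the cost of a cheapest tour.

Level $k$ has a variable $A_F\ge0$ for each set $F$ of at most $k+1$ non-loop arcs, with $A_\emptyset=1$. For $|F|\le k$, commodity $F$ has quantity $A_F$, and its flow on arc $e$ is $A^F_e=A_{F\cup\{e\}}$. Each commodity satisfies:

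2.1 Continuity: $\ \sum_jA^F_{ij}=\sum_jA^F_{ji}=A_F$ for every city $i$;

2.2 Subtour elimination: $\ \sum_{i\in S,\,j\notin S}A^F_{ij}\ge A_F$ for every nonempty proper set $S$ of cities.

Let $LP_k$ be the minimum of $\sum_ec_eA^\emptyset_e$. It is nondecreasing in $k$ and at most OPT. Level 0 is the relaxation of Dantzig, Fulkerson and Johnson[8]. Since $1-X_{ij}$ is the sum of the other variables of row $i$, level $k$ is its $k$-th Sherali–Adams relaxation.

Claus splits one city into a source and a sink. In place of 2.2 he routes $A_F$ units within $A^F$ from the source to each arc of $F$, and on to the sink. This follows from 2.2 by the max-flow min-cut theorem. Conversely, summing his flows for $F\cup\{ij\}$ over $j$ gives a flow to an arbitrary city $i$. So his constraints for $k+1$ arcs imply 2.2 for $k$ arcs.

We write whp for "with probability tending to 1".

**Theorem 1:** There is a constant $C$ with the following property. If the costs are independent, and all exponential with mean 1 or all uniform on $[0,1]$, then whp

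(a) $LP_k\le \mathrm{OPT}-n^{-3/2}/\log^Cn$ for all $k\le\sqrt n/\log^Cn$;

(b) $LP_k=\mathrm{OPT}$ for all $k\ge\sqrt n\log^Cn$.

Until the end of Section 5 the costs are exponential, and the diagonal is filled with further independent exponentials. An *assignment* matches rows to columns, and so is a permutation of the cities. For a partial assignment $E$, let $M_E$ be the cheapest assignment containing $E$. It is almost surely unique.

Fix a constant $a\ge2$ and call $E$ *small* if $|E|\le\log^an$. Put
$$\lambda=\log^{a+2}n,\qquad K=\lambda^5 .$$
A probability is *negligible* if it is at most $n^{O(1)}e^{-\lambda}$. A statement that fails with negligible probability for each small $E$ holds whp for all small $E$ at once. The symbol $\tilde O$ hides powers of $\log n$, which may depend on constants already fixed. Throughout, $n$ is large.

## 3. BASIS THEOREMS AND PROOFS

Fix a small $E$ and delete its rows and columns, leaving $n'$ of each. Choose a remaining row $i_0$. Give every other row supply $n'$ and every column demand $n'-1$.

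A feasible basis of this transportation problem has $2n'-2$ cells and at least two per row, hence exactly two. It is thus a spanning tree $\mathcal T$ on the columns, with edges labelled by rows. Conversely every such tree is feasible with positive flows: a row sends to each end the number of columns on the other side of its edge. So almost surely there is one optimal tree, and its potentials $u_i,v_j$ are unique up to a shift.

Put $u_{i_0}=\min_j(c_{i_0j}-v_j)$ and root $\mathcal T$ at the minimizing column. Match $i_0$ to the root, and every other row to its end farther from the root. The reduced costs $\bar c_{ij}=c_{ij}-u_i-v_j$ are nonnegative and vanish on this matching, so it gives $M_E$. Rooting at $j$ instead gives $M_{E\cup\{i_0j\}}$. Hence:

3.1 Forcing the arc $i_0j$ raises the cost by $\bar c_{i_0j}$. It changes only row $i_0$ and the rows on one path of $\mathcal T$.

The basic costs are a unimodular linear function of the potentials, once one potential is fixed. So the joint density of the labelled tree and its potentials is the product, over rows $i\ne i_0$ with ends $x,y$, of
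$$\mathbf 1\{u_i+\min(v_x,v_y)\ge0\}\,\exp\Big(-\sum_j(u_i+v_j)^+\Big).$$
Call a cell *nonbasic* if it belongs neither to the tree nor to $M_E$. Number the columns so that $v_1\ge\dots\ge v_{n'}$. Lack of memory and integration over $u$ give:

3.2 Given the rooted tree and all potentials, the nonbasic $\bar c_{ij}$ are independent. Each is $(-u_i-v_j)^+$ plus an exponential of mean 1.

3.3 Given $v$, the probability of $\mathcal T$ is proportional to the product of the edge weights $w(x,y)=g_{\max(x,y)}$, where
$$g_x=\int_{-v_x}^\infty\exp\Big(-\sum_j(u+v_j)^+\Big)du .$$

**Theorem 2:** Except with negligible probability, every row has three entries at most $8\lambda/n$, and
$$v_1-v_{n'}\le\lambda^2/n,\qquad |u_i+v_j|\le2\lambda^2/n\quad\text{for all }i,j.$$

**Proof:** Call an entry cheap if it is at most $8\lambda/n$. The probability that some $s\le n'/2$ rows have cheap entries in at most $\min(2s,n'/2)$ columns is at most $n^{3s}e^{-2s\lambda}$. The same holds with rows and columns interchanged. Exclude these events.

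If $ij$ is cheap and row $i$ is matched to column $x$, then $v_j\le c_{ij}-u_i\le v_x+8\lambda/n$. So a nonempty set $\{j:v_j\le z\}$ doubles each time $z$ grows by $8\lambda/n$, until its size exceeds $n'/2$. The same is true of $\{j:v_j\ge z\}$ as $z$ decreases. This bounds the range of $v$. Finally, each $u_i+v_j$ is nonnegative at the matched column of row $i$ and at most $8\lambda/n$ at a cheap one. ∎

Let $J$ be the set of the first $\lfloor n/K^2\rfloor$ columns.

**Theorem 3:** Except with negligible probability:

(a) if $\mathcal T$ contains $r$ disjoint paths of $\ell$ vertices each, then $r\ell^2\le K^5n$;

(b) every ball of radius $\ell\ge1$ in $\mathcal T$ has at most $K^2\ell^2$ vertices;

(c) every path of $\ell\ge K$ vertices has fewer than $\ell/4$ of them in $J$.

**Proof:** Condition on a vector $v$ of range at most $\lambda^2/n$, and put $m=\lfloor n/\lambda^2\rfloor$. The sequence $g_x$ is nonincreasing, and $g_1\le2\lambda^2/n$. The integrand in 3.3 is at least $e^{-2}$ on $[-v_m,-v_m+1/n]$. So $g_1/g_m\le15\lambda^2$.

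Add loops $w(x,x)=g_x$, which do not affect $\mathcal T$. Put $d_x=\sum_yw(x,y)$ and $P(x,y)=w(x,y)/d_x$. Each $w(x,\cdot)$ is nonincreasing, and varies by a factor at most $15\lambda^2$ on $\{1,\dots,m\}$. Therefore $P(x,y)\le K/n$, and each step of the walk $P$ can be taken, with probability $1/K$, to be uniform on $\{1,\dots,m\}$.

We first bound the probability that $\mathcal T$ contains a given tree $F$ on $s$ vertices. Let $\Lambda=\mathrm{diag}(d_x)$, and let $G$ be the pseudo-inverse of $I-\Lambda^{1/2}P\Lambda^{-1/2}$. It is positive semidefinite. With $\nu$ the stationary law,
$$G_{xx}=\sum_{t\ge0}\big(P^t(x,x)-\nu(x)\big)\le1+\frac Kn\sum_{t\ge1}\Big(1-\frac1K\Big)^{t-1}=1+\frac{K^2}n .$$
Let $\Phi$ be the signed edge-vertex incidence matrix of $F$, multiplied by $\Lambda^{-1/2}$. The transfer current theorem (Burton and Pemantle[4]) states that
$$\Pr(F\subseteq\mathcal T)=\det(\Phi G\Phi^T)\prod_{e\in F}w(e).$$
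The determinant equals $\det(\Phi\Phi^T)$ times the determinant of the compression of $G$ to the row space of $\Phi$. The first factor is $\sum_o\prod_{x\ne o}d_x^{-1}$ by Cauchy–Binet, with $o,x$ ranging over the vertices of $F$. The compression has dimension $s-1$ and trace at most $s(1+K^2/n)$. By the arithmetic-geometric mean inequality,
$$\Pr(F\subseteq\mathcal T)\le e^{1+sK^2/n}\sum_o\prod_{x\ne o}P(x,x^o),$$
where $x^o$ is the neighbour of $x$ towards $o$. For a forest these bounds multiply, by Fischer's determinant inequality.

To sum over the embeddings of a shape rooted at $o$, place its $f$ childless vertices arbitrarily. Place every other vertex by a step of the walk from its first child. Each of the other $f-1$ edges contributes at most $K/n$. So the products of the $P$'s sum to at most $nK^{f-1}$, times the largest probability that the steps satisfy any restrictions we impose.

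(a) Suppose $r\ell^2>K^5n$ and $r\ell\le n$. At least $r(\ell-2)$ steps must land on distinct vertices. Apply Chernoff's bound to the number of uniform steps, and the birthday bound to their positions. The probability is $\exp(-\Omega(r^2\ell^2/(K^2n)))\le\exp(-\Omega(rK^3))$. All other factors total $\exp(O(rK^2))$.

(b) We may assume $\ell\le\sqrt n$. Put $q=\lceil\lambda\rceil$ and count ordered $q$-tuples of vertices at mutual distance at most $2\ell$. Build the subtree they span one point at a time. Each point is attached to one of at most $3\ell q$ vertices, by a path of one of at most $3\ell$ lengths. The expected count is therefore at most $n^{O(1)}(9\ell^2qK)^q$. A ball violating (b) supplies $(K^2\ell^2)^q$ tuples. Apply Markov's inequality.

(c) A step lands in $J$ with probability at most $1/K$. The expected number of violating paths is at most $n^{O(1)}3^\ell K^{2-\ell/4}$. ∎

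Now name each row after its column in $M_E$. An *exchange* is a cyclic permutation $\sigma$ of at least two rows, in which row $x$ takes the column of row $\sigma(x)$. Its *length* is the number of rows moved. Its *excess* is the increase in cost, which is the sum of its reduced costs. Every assignment containing $E$ arises from $M_E$ by disjoint exchanges.

An exchange consists of *segments* joined by nonbasic arcs. A segment is a path of $\mathcal T$, possibly a single vertex, leading from its *bottom* towards the root and ending at its *top*. A family of disjoint exchanges is determined by its segments and a bijection from tops to bottoms. With 3.2 this gives:

3.4 At most $(n\ell)^j$ families have $j$ nonbasic arcs and all segments of at most $\ell$ vertices. Each has excess at most $z$ with probability at most $z^j/j!$.

**Theorem 4:** Let $\eta$ be $n^{-3/2}$ times a fixed power of $\log n$, and let $\kappa=n^{-3/4}$. Except with negligible probability:

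(a) every assignment containing $E$ and costing at most $c(M_E)+\eta$ equals $M_{E'}$ for some $E'$ of size $\tilde O(1)$;

(b) there is a set of $\tilde O(\sqrt n)$ rows such that every exchange avoiding it has excess at least $\eta$ times its length, even with each reduced cost capped at $\kappa/2$.

**Proof:** (a) By Theorem 3(a), segments have at most $\ell=K^3\sqrt n$ vertices. By 3.4, all such assignments have at most $\lambda+e^2n\ell\eta=\tilde O(1)$ nonbasic arcs. Add these arcs to $E$ to get $E'$. All the remaining arcs have reduced cost zero.

(b) Put $\ell=\lfloor(9n\eta)^{-1/2}\rfloor$. While the tree has a segment of $\ell$ vertices, take one starting at a deepest vertex, mark its top, and remove the subtree of that top. These segments are disjoint, so at most $K^5n/\ell^2=\tilde O(\sqrt n)$ vertices are marked. Every segment avoiding the marks has fewer than $\ell$ vertices.

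Take a maximal disjoint family of exchanges that avoid the marks and violate (b). If it has $j$ nonbasic arcs, its capped excess is at most $\eta\ell j$. For a fixed family, the exponential Markov inequality bounds the probability of this by
$$e^j\big(\eta\ell+e^{-\kappa/(2\eta\ell)}\big)^j\le(3\eta\ell)^j .$$
The expected number of such families is at most $3^{-j}$. So $j\le\lambda$, and we may mark all the at most $\lambda\ell$ rows of the family as well. ∎

**Theorem 5:** Except with negligible probability the following holds for every integer $1\le h\le\sqrt n$. Put
$$q=\lceil\log n\rceil,\qquad \ell=\lfloor K^{-3}\sqrt{n/h}\rfloor,\qquad D=q\ell .$$
Then there are $h$ disjoint exchanges, each of even length in $[D,2D]$ and of excess at most $K^4/(nD)$.

**Proof:** Condition on the potentials and on a rooted tree satisfying Theorem 3. Call a nonbasic arc *open* if its reduced cost is at most $\theta=K^3/(n\ell)$. An arc from a row $x\notin J$ to a column $y\in J$ has $u_x+v_y\ge u_x+v_x\ge0$. By 3.2, nonbasic arcs of this kind are open independently with probability $p=1-e^{-\theta}$.

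We choose the exchanges greedily. Each will have $q$ segments joined by open arcs, and each segment will have an even number of vertices in $(\ell,2\ell]$. There are at most $n^{3hq}$ possibilities for the list of segments already used. It suffices to show that a fixed list fails to extend with probability at most $e^{-hK}$.

By Theorem 3(b), at most $16(hq+1)K^2\ell^2<|J|/2$ vertices lie within distance $2\ell$ of the root or of a used segment. By Theorem 3(c), every other vertex of $J$ is the bottom of at least $\ell/5$ segments of a permitted size whose top is outside $J$. Let $s$ be the total number of these segments. Then
$$s\ge|J|\ell/10,\qquad sp\ge K/25,\qquad \zeta:=16K^2\ell^3/s=O\big(1/(hK^2)\big).$$

Consider the $q$-tuples of these segments whose bottoms are more than $4\ell$ apart. They form a fraction at least $1-q^2\zeta$ of all $q$-tuples. Joining each top to the next bottom, cyclically, gives an exchange with $q$ nonbasic arcs. The expected number $\mu$ of tuples with all these arcs open is at least $(sp)^q/2$.

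Janson's inequality ([12], Theorem 2.18) says that none is open with probability at most $\exp(-\mu^2/\bar\Delta)$. Here $\bar\Delta$ is the expected number of ordered pairs of open tuples, possibly equal, that share an arc.

Fix one tuple. Only its $q$ rotations share all its arcs. In any other tuple the shared arcs form $r\ge1$ runs. The positions, lengths and first arcs of the runs can be chosen in at most $q^{3r}$ ways. This determines the runs, because the bottoms are far apart. The segment before a run has at most $4K^2\ell^2$ choices, and the segment after it at most $\ell$. If $j$ arcs are unshared, the other $j-r$ undetermined segments have at most $s$ choices each. The unshared arcs are open with probability $p^j$. Hence
$$\bar\Delta\le\mu\Big(q+(sp)^q\sum_{r\ge1}(q^3\zeta)^r\Big),$$
and $\mu^2/\bar\Delta\ge hK$. Each exchange found has excess at most $q\theta\le K^4/(nD)$. ∎

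## 4. TOUR THEOREMS AND PROOFS

An exchange $\sigma$ turns the permutation $\pi$ of an assignment into $\pi\sigma$. If $\sigma$ is any permutation supported on $Q$, then $\pi\sigma$ is a tour exactly when two conditions hold. Every cycle of $\pi$ meets $Q$, and the first-return permutation of $\pi$ on $Q$, multiplied by $\sigma$, is a single cycle.

**Theorem 6:** Let $\alpha,\sigma$ be permutations of $s$ points, each with at most $s^{1/4}$ cycles. Let $\sigma'$ be a uniform conjugate of $\sigma$. Then $\alpha\sigma'$ is an $s$-cycle with probability $(2+o(1))/s$ if $\alpha\sigma$ has the sign of an $s$-cycle, and with probability 0 otherwise.

**Proof:** Let $\chi_j$ be the character of the $j$-th exterior power of the standard representation. It is irreducible, and the indicator of the $s$-cycles is $s^{-1}\sum_j(-1)^j\chi_j$. The probability is therefore
$$\frac1s\sum_{j=0}^{s-1}(-1)^j\,\chi_j(\alpha)\chi_j(\sigma)\Big/\binom{s-1}j .$$
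When the sign is right, the two end terms of the sum equal 1.

For a permutation with cycle lengths $\ell_i$ we have $\sum_j\chi_jz^j=\prod_i(1-(-z)^{\ell_i})/(1+z)$. With $f=\lfloor s^{1/4}\rfloor$ this gives $|\chi_{s-1-j}|=|\chi_j|\le\min((f+1)^j,2^f)$. The terms with $1\le j\le f$ are at most $(f(f+1)^2/(s-1))^j$. Those with $f<j\le(s-1)/2$ are at most $(4f/(s-1))^f$. So the inner terms total $o(1)$. ∎

A *bundle* is a family $\sigma_1,\dots,\sigma_r$ of disjoint cycles with even lengths in $[D,2D]$, where $D\ge n^{1/5}$ and $\log_2n\le r=\tilde O(1)$. Write $\sigma_I=\prod_{i\in I}\sigma_i$. Let $Q_I$ be its support, and $Q$ the support of the whole bundle.

**Theorem 7:** Let $\pi$ have $\tilde O(1)$ cycles, each containing at least $\log^2n$ points of $Q$. Relabel the bundle by a uniform permutation of $Q$. With probability at least an absolute constant $\gamma>0$, some $\pi\sigma_I$ with $I\neq\emptyset$ is a tour.

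**Proof:** Each $\sigma_i$ is an odd permutation. So at least $2^r/5$ sets $I$ have $|I|\ge r/2$ and give $\pi\sigma_I$ the sign of a tour. Let $U$ count those that give a tour.

For each such $I$, the set $Q_I$ is a uniform subset of $Q$ of density at least $1/4$. It meets every cycle of $\pi$ with probability $1-o(1)$. By Theorem 6, $I$ succeeds with probability $\Theta(1/(rD))$. Thus $\mathbb EU=\Theta(2^r/(rD))=\Omega(1)$.

Next, any given $\pi\sigma_I$ has at most $D^{1/4}$ cycles, except with probability $n^{-3}$. To see this, fix the supports and trace its cycles, exposing values of the $\sigma_i$ as needed. When $j\ge2$ values of $\sigma_i$ remain hidden, the next one is uniform among $j-1$ choices. At most one choice closes the current cycle without a further exposure. So the expectation of $2^{\#\text{cycles}}$ is $\exp(\tilde O(1))$, and Markov's inequality applies.

Now take two of our sets $I\ne I'$, named so that $|I'\setminus I|\ge|I\triangle I'|/2$. Condition on everything except the labelling inside $Q_{I'\setminus I}$. This decides whether $I$ succeeds. If $\pi\sigma_{I\cap I'}$ has at most $D^{1/4}$ cycles, Theorem 6 bounds the conditional probability that $I'$ succeeds by $6/(D|I\triangle I'|)$. Hence
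$$\mathbb EU^2\le\mathbb EU+\sum_{I\ne I'}O\Big(\frac1{rD^2|I\triangle I'|}\Big)+4^rn^{-3}=O\big((\mathbb EU)^2\big).$$
Finally $\Pr(U>0)\ge(\mathbb EU)^2/\mathbb EU^2$. ∎

We may generate an instance by drawing the matrix and then giving the city names to its columns in random order. Everything in Section 3 depends only on the unnamed matrix. Given that matrix, the permutation of each $M_E$ is uniform.

**Theorem 8:** Fix a constant $b$. Whp the following hold for every small $E$.

(a) If all cycles of $M_E$ have length at least $\sqrt n/\log^bn$, then $\mathrm{OPT}\le c(M_E)+\tilde O(n^{-3/2})$.

(b) Suppose all cycles of $M_E$ have length at least $n/\log n$, and let $n^{1/4}\le m\le\sqrt n/\log^2n$. Then there are a number $d\ge4$ and $m$ tours that differ from $M_E$ in disjoint sets of rows. Each costs at most $c(M_E)+d\cdot\tilde O(m/n^2)$. Each has at least $d$ arcs leaving every nonempty proper union of cycles of $M_E$.

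**Proof:** Fix the unnamed matrix and $E$, and let $\pi$ be the permutation of $M_E$. Since $\mathbb E\,2^{\#\text{cycles}}=n+1$, it has at most $2\lambda$ cycles except with negligible probability.

Group the exchanges of Theorem 5 into bundles of $r$. Given the cycle type of $\pi$, the number of points of a bundle on a given cycle is hypergeometric. If its mean is at least $\lambda^2$, then it is at least $\lambda$ except with negligible probability.

Conjugate $\pi$ by independent uniform permutations of the bundle supports. This preserves its law and all these counts. Whether a bundle yields a tour depends only on the permutation used for that bundle. So, given the original $\pi$ and the hypotheses of Theorem 7, the bundles succeed independently, each with probability at least $\gamma$.

(a) Use $\lambda^2$ bundles, so that $h=r\lambda^2$. Each has at least $rD\ge\sqrt{rn}/(\lambda K^3)$ points. Take for $r$ a power of $\log n$ large enough to make all the means at least $\lambda^2$. The probability that all bundles fail is negligible. A successful one has excess at most $rK^4/(nD)=\tilde O(n^{-3/2})$.

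(b) Use $\lceil2m/\gamma\rceil$ bundles with $r=\lceil\log_2n\rceil$. At least $m$ succeed, except with negligible probability.

Given the cycle type, a specified proper union $S$ of cycles is a uniform set of density between $1/\log n$ and $1-1/\log n$. An exchange $\sigma$ contains $D/2$ disjoint pairs $(x,\sigma(x))$. By Azuma's inequality for sampling without replacement, at least $d=D/\log^2n$ of them have $x\in S$ and $\sigma(x)\notin S$, except with negligible probability. There are at most $n$ sets $S$.

Since $S$ is $\pi$-invariant, each such pair gives an arc leaving $S$ in any of our tours that uses $\sigma$. The excess of a tour divided by $d$ is $\tilde O(1/(nD^2))=\tilde O(m/n^2)$. ∎

We next deal with the short cycles of the optimal assignment $M_\emptyset$. Put $L=\sqrt n/\log^bn$, and call a cycle *short* if its length is at most $L$. Define:

- $Z$, the set of cities on short cycles of $M_\emptyset$;
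- $\mathcal B$, the assignments that contain no short cycle of $M_\emptyset$ in its entirety;
- $B$, the cheapest member of $\mathcal B$;
- $\mathcal N$, the members of $\mathcal B$ that cost at most $c(B)+\eta$.

Every tour belongs to $\mathcal B$.

**Theorem 9:** One can choose $b$ and $\eta=\tilde O(n^{-3/2})$ so that whp:

(a) $|Z|\le\sqrt n$ and $c(B)\le c(M_\emptyset)+\tilde O(1/n)$;

(b) $\mathrm{OPT}\le c(B)+\eta$;

(c) each member of $\mathcal N$ equals $M_E$ for some $E$ of size $\tilde O(1)$, and differs from $M_\emptyset$ in $\tilde O(\sqrt n)$ rows.

**Proof:** We use the earlier theorems first with $a=2$. Let $\pi$ be the permutation of $M_\emptyset$. Whp it has at most $\log^2n$ short cycles, and $|Z|\le L\log n$ because $\mathbb E|Z|\le L$.

(a) In one row of each short cycle in turn, force a cheap arc not in $M_\emptyset$. By 3.1 and Theorem 2 each step costs $\tilde O(1/n)$, and the result lies in $\mathcal B$. Using the potentials of $M_\emptyset$, it follows also that every arc of $B$ costs $\tilde O(1/n)$.

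(b) From $M\in\mathcal B$ select, for each short cycle of $M_\emptyset$, an arc in a row of that cycle where $M$ differs from $M_\emptyset$. Call this small set $E(M)$. Every assignment containing it lies in $\mathcal B$. In particular $B=M_{E(B)}$. By 3.1 and Theorem 3(a), the permutation of $B$ is $\pi\sigma$, where $\sigma$ moves $\tilde O(\sqrt n)$ points. The logarithmic factors so far do not depend on $b$. We show that $B$ has no short cycle whp if $b$ is large.

A cycle of $B$ inside $Z$ is not a cycle of $\pi$. So it uses an entry of cost $\tilde O(1/n)$ from a row $x\in Z$ to the $M_\emptyset$-column of another row $y\in Z$. Whp the matrix has $\tilde O(n)$ entries this small. Given the unnamed matrix and $|Z|$, the set $Z$ is uniform. So this case has probability $\tilde O(L^2/n)+o(1)=o(1)$.

For the other cycles, condition on the unnamed matrix, on $Z$, and on $\pi$ restricted to $Z$. This fixes $\sigma$. The restriction $\pi'$ of $\pi$ to the other $s$ cities is uniform among permutations without short cycles. The first-return permutation of $\pi\sigma$ on these cities is $\pi'\sigma'$, where $\sigma'$ is fixed and moves only points moved by $\sigma$.

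A cycle of $\pi'\sigma'$ of length $j\le L$ must contain a point moved by $\sigma'$. Through that point there are at most $s^{j-1}$ candidate cycles, each prescribing $j$ values of $\pi'$. These values must form disjoint paths. View $\pi'$ as a random labelling of a fixed permutation, and place the first points of the paths first. The prescription then holds with probability at most $(s-2j)^{-j}=(1+o(1))s^{-j}$. The expected number of such cycles is $\tilde O(L/\sqrt n)=o(1)$.

Theorem 8(a) now applies to $B$ and supplies $\eta$.

(c) For $M\in\mathcal N$ we have $c(M)\le c(B)+\eta\le c(M_{E(M)})+\eta$. Apply Theorem 4(a). Then apply 3.1 and Theorem 3(a) with a larger constant $a$. ∎

From now on $a$ is large enough that the sets $E$ in Theorem 9(c) are small.

## 5. APPLICATION TO THE HIERARCHY

**Theorem 10:** For some constant $b'$ and $\Delta=n^{-3/2}/\log^{b'}n$, whp some $N\in\mathcal N$ has all cycles of length at least $n/\log n$ and satisfies $c(N)\le\mathrm{OPT}-\Delta$.

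**Proof:** Fix a set $Y$ of $t$ cities, with $t$ constant. Let $\mathcal C$ be the class of assignments all of whose cycles meet $Y$, and let $N$ be its cheapest member. We show that $N$ fails with probability at most $1/t+o(1)$, with $b'$ independent of $t$. Since $t$ is arbitrary, this is enough.

Permuting the columns of $Y$ preserves $\mathcal C$ and the law of the costs. Exactly a fraction $1/t$ of these permutations turn $N$ into a tour. So $N$ is a tour with probability $1/t$, and in that case it is the optimal tour $T$.

These permutations also preserve the lengths of the $t$ paths into which $Y$ cuts $N$. The probability that one of the paths is shorter than $n/\log n$ is therefore at most $t$ times the same probability for $T$. This is $o(1)$, because $T$ is a uniform tour. Since also $c(N)\le\mathrm{OPT}$, whp $N$ has long cycles and lies in $\mathcal N$.

It remains to exclude $0<c(T)-c(N)\le\Delta$. Call an arc $e\notin N$ *critical* if a member of $\mathcal C$ containing $e$ costs at most $c(N)+\Delta$. Given the other costs, this confines $c_e$ to an interval of length $\Delta$. So whp there are at most $\ell=n^2\Delta\log n$ critical arcs.

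Let $W$ consist of $Z$ and the rows where $N$ differs from $M_\emptyset$. Whp $|W|\le w$, for a fixed $w=\tilde O(\sqrt n)$. Given the other costs, the event $e\notin N\cup M_\emptyset$ says that $c_e$ exceeds a threshold. On that event $N$, $M_\emptyset$ and $W$ do not depend on $c_e$, and the conditional density of $c_e$ is at most 1. So the probability that $|W|\le w$ and a row of $W$ has a critical arc outside $M_\emptyset$ is at most $wn\Delta$. This is $o(1)$ for large $b'$.

Suppose now that $0<c(T)-c(N)\le\Delta$. All arcs of $T\setminus N$ are critical, so in the rows of $W$ the tour $T$ uses only arcs of $N\cup M_\emptyset$. Hence $T$ arises from $N$ by undoing some of the exchanges that lead from $M_\emptyset$ to $N$, and adding some exchanges of $M_\emptyset$ outside $W$. At least one exchange is undone or added, and its length is at most $\ell$.

Its excess is at most $\eta$. If it is added, then undoing it in $T$ gives a member of $\mathcal B$, since $Z\subseteq W$. If it is undone, then undoing it alone in $N$ gives an assignment that differs from $M_\emptyset$ in every row of $Z$ where $T$ does, and so lies in $\mathcal B$. In either case the bound follows from $T,N\in\mathcal N$.

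By 3.4, such an exchange exists with probability at most $\sum_{j\ge1}(n\ell\eta)^j/j!$. This is $o(1)$ for large $b'$. ∎

**Proof of Theorem 1(a):** Put $k=\lfloor\sqrt n/\log^Cn\rfloor$. Apply Theorem 8(b), with $m=2k$, to the assignment $N$ of Theorem 10. Choose $N$ with probability $1-4/d$, and each of the $m$ tours with probability $4/(dm)$. Let $A_F$ be the probability that the chosen assignment contains $F$.

Constraints 2.1 hold because only assignments are chosen. Constraint 2.2 says that
$$\mathbb E\big[\mathbf 1\{F\text{ is contained}\}\,(\text{number of arcs leaving }S\ -1)\big]\ge0 .$$
Tours contribute nonnegative amounts. The assignment $N$ contributes at least $-1$, and a negative amount only if $F\subseteq N$ and $S$ is a union of its cycles. In that case at least $m-k=m/2$ of the tours contain $F$, since they differ from $N$ in disjoint rows. They contribute at least $(2/d)(d-1)\ge1$.

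The solution is thus feasible, and for large $C$
$$LP_k\le c(N)+\tilde O(k/n^2)\le\mathrm{OPT}-\Delta/2 .\qquad∎$$

**Proof of Theorem 1(b):** Consider an arc $e\notin M_\emptyset\cup B$. Given the other costs, $M_\emptyset$ and $\mathcal B$ do not depend on $c_e$ as long as $e\notin M_\emptyset$. For $e$ to lie in a member of $\mathcal N$, the cost $c_e$ must then fall in an interval of length $\eta$. The expected number of such arcs is at most $n^2\eta$. Together with Theorem 9, this gives whp a set $R\supseteq Z$ of $\tilde O(\sqrt n)$ rows outside which all members of $\mathcal N$ agree.

Take a feasible solution of level $k$. For $|F|<k$ and any row $i$, constraint 2.1 gives $A^F=\sum_jA^{F\cup\{ij\}}$. So we may branch on rows, adaptively, to depth $k$. This writes $A^\emptyset$ as a convex combination of the vectors $X^F=A^F/A_F$ at the leaves with $A_F>0$. Each $X^F$ satisfies the subtour constraints. By Birkhoff's theorem it is also a convex combination of assignments containing $F$. We show that each costs at least OPT.

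First branch on all rows of $R$. If the outcome $F$ contains a short cycle of $M_\emptyset$, then 2.2 forces $A_F=0$. Otherwise all assignments containing $F$ lie in $\mathcal B$, and at most one of them lies in $\mathcal N$. The others cost more than OPT. We are done with $F$ unless that member $M$ exists and costs less than OPT.

In that case write $M=M_E$ with $E$ small. Branch further on the rows of $E$ and on the rows given by Theorem 4(b). An outcome that disagrees with $M$ leaves only assignments costing more than OPT.

For the outcome that agrees with $M$, let $S$ be a cycle of $M$. It is a proper set, since $M$ is not a tour. By Theorem 4(b), each remaining assignment $M'$ satisfies
$$c(M')\ge c(M)+\eta\,|M'\setminus M|\ge c(B)+\eta\cdot(\text{number of arcs of }M'\text{ leaving }S).$$
Averaging and using 2.2, this leaf costs at least $c(B)+\eta\ge\mathrm{OPT}$. The total depth is $\tilde O(\sqrt n)$. ∎

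**Uniform costs.** Cap an exponential variable and a uniform variable at $\kappa=n^{-3/4}$. The squared Hellinger distance between the capped laws is $O(\kappa^3)$, and $n^2\kappa^3\to0$. So the two matrices can be coupled to agree, whp, in every entry where either is below $\kappa$.

By Theorem 2 the potentials of each $M_E$ remain feasible for the uniform matrix, and every altered entry has reduced cost at least $\kappa/2$ in both matrices. An assignment using an altered entry therefore costs at least $c(M_\emptyset)+\kappa/2$ in both. So OPT, $\mathcal B$, $\mathcal N$ and the cost of the solution in part (a) are unchanged. Theorem 4(b) still applies because of its cap. Both parts of Theorem 1 follow. ∎

## 6. CONCLUSIONS

For independent exponential or uniform asymmetric costs, the arc flow hierarchy becomes exact at level $\sqrt n$, up to logarithmic factors. Below this range whp no optimal solution is a tour. The same is then true of the subtour relaxation and of every weaker formulation.

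The result concerns exactness, and the bounds at low levels remain extremely close to the optimum. It does not cover symmetric costs, semidefinite hierarchies, or hierarchies that also condition on the order in which arcs are traversed. Whether conditioning on order removes the square root is open.

## REFERENCES

[1] D. Aldous, A. G. Percus, Scaling and universality in continuous length combinatorial optimization, PNAS 100 (2003).

[2] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006).

[3] T. Bell, A. Frieze, Solving a random asymmetric TSP exactly in quasi-polynomial time w.h.p., arXiv:2308.02946.

[4] R. Burton, R. Pemantle, Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances, Ann. Probab. 21 (1993).

[5] J. Cheriyan, Z. Gao, K. Georgiou, S. Singla, On integrality ratios for asymmetric TSP in the Sherali–Adams hierarchy, arXiv:1405.0945.

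[6] A. Claus, An arc flow formulation for the travelling salesman problem, MIT Sloan Working Paper 1949-87 (1987).

[7] W. Cook, S. Dash, On the matrix-cut rank of polyhedra, Math. Oper. Res. 26 (2001).

[8] G. Dantzig, R. Fulkerson, S. Johnson, Solution of a large-scale traveling-salesman problem, Oper. Res. 2 (1954).

[9] M. Dyer, A. Frieze, C. McDiarmid, On linear programs with random costs, Math. Programming 35 (1986).

[10] A. Frieze, G. Sorkin, The probabilistic relationship between the assignment and asymmetric traveling salesman problems, SIAM J. Comput. 36 (2007).

[11] J. Houdayer, O. C. Martin, Droplet phenomenology and mean field in a frustrated disordered system, Phys. Rev. Lett. 81 (1998).

[12] S. Janson, T. Łuczak, A. Ruciński, Random Graphs, Wiley (2000).

[13] R. M. Karp, A patching algorithm for the nonsymmetric traveling-salesman problem, SIAM J. Comput. 8 (1979).

[14] G. Mordant, A central limit theorem for the random assignment problem, arXiv:2608.05123.

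[15] H. D. Sherali, W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990).

[16] R. P. Stanley, Factorization of permutations into n-cycles, Discrete Math. 37 (1981).

[17] B. Sturmfels, A. Zelevinsky, Maximal minors and their leading terms, Adv. Math. 98 (1993).

[18] T. Watson, Lift-and-project integrality gaps for the traveling salesperson problem, arXiv:1107.1265.

[19] Exact asymmetric TSP in polynomial expected time, arXiv:2612.33861.
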